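# Counting Targets in Sensor Networks Without Knowing the Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive sensing approaches to target counting treat the fading coefficients as known. We ask how many sensors are needed when they are not. At most $k$ equal-power targets lie in a square. Their signals decay with exponent $\alpha\ge2$ and undergo independent Rayleigh fading. Each sensor is placed uniformly at random in the same square and takes one reading, without additive noise. We show that decoys can hide a target, so that exact counting needs $\Omega(k^{2\alpha})$ sensors. We then give a polynomial-time algorithm that counts exactly with $O(k^{2\max(\alpha,\alpha_0)})$ sensors, however close together the targets are. Here $\alpha_0$ is a large absolute constant. The answer is therefore $\Theta(k^{2\alpha})$ for $\alpha\ge\alpha_0$. For smaller $\alpha$, including the physical range $[2,5]$, the two bounds are polynomial but do not match. For uniformly random targets, $k\,\mathrm{polylog}\,k$ sensors suffice. Finally, suppose that the targets occupy distinct grids out of $N$ and that the fading is estimated with a fixed nonzero error. Then the answer is $\Theta(k^\alpha\log N)$ for every $\alpha\ge2$, provided that $k$ is large and $k^{5\alpha}\le N\le\exp(k^\alpha)$.**

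Keywords: sensor networks, target counting, unknown fading, Riesz potentials

## I. Introduction

Zhang et al. [1] model the signal of a target at distance $d$ as $G/d^\alpha$, where $G$ is a Rayleigh fading coefficient. They argue that $O(k\log(N/k))$ random sensors can count and locate $k$ targets on $N$ grids. Their decoder is given $G$ for every sensor and every grid, including grids from which nothing has ever been transmitted. Can targets still be counted without this information?

The obstacle is that targets mask one another. Suitably placed, $k$ decoys raise the mean received energy to order $k^\alpha$ throughout the area, while one further target adds order $1$ at a typical sensor. Detecting this change in variance takes about $k^{2\alpha}$ readings. The harder question is whether a better disguise exists. Slightly displaced decoys might cancel the field of the extra target, and they may form clusters at every scale. We prove that such cancellation gains at most a polynomial factor, and only a constant factor when $\alpha$ is large.

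Put $\bar\alpha=\max(\alpha,\alpha_0)$, where $\alpha_0$ is an absolute constant. In the model of Section IV-A, our contributions are as follows.

- Counting with error less than $\Delta$, for $1\le\Delta\le k/4$, needs $\Omega(k^{2\alpha}/\Delta^2)$ sensors (Theorem 4.2). A polynomial-time algorithm does it with $O(k^{2\bar\alpha}/\Delta^2)$ sensors, with no grid and no separation assumption (Theorem 5.4).
- If the targets are independent and uniform, $O(k(\log k)^{2\bar\alpha+5})$ sensors count them exactly and locate each within $k^{-1/2}$ (Theorem 5.5).
- With an imperfect channel estimate, exact counting on distinct grids takes $\Theta(k^\alpha\log N)$ sensors for every $\alpha\ge2$, when $k$ is large and $k^{5\alpha}\le N\le\exp(k^\alpha)$ (Theorem 4.3). An arbitrarily small fixed estimation error thus rules out a sensor count near-linear in $k$.

We have not computed $\alpha_0$, and our proof makes it far larger than $5$. For physical exponents with no channel knowledge, we therefore prove that polynomially many sensors are necessary and sufficient, but we do not determine the degree.

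Section II discusses earlier work, and Section III collects tools. Section IV defines the problem and proves the lower bounds. Section V presents and analyzes the algorithm, Section VI proves the main lemma, and Section VII concludes.

## II. Related Work

**Counting with a known matrix.** The formulations in [1]–[3] recover a sparse vector from a known sensing matrix. We take our signal model from [1], but use none of its theorems.

**Counting without channel knowledge.** Vaze and Murthy [4] count transmitters with random binary sensors under a separation condition. Zandi and Mathar [5] estimate an unknown number of transmitters under path-loss uncertainty. Covariance-based activity detection [6] needs no instantaneous channels, but it uses known pilots and many antennas. We know of no earlier sensor bound for unknown fading that holds for arbitrary target positions.

**Super-resolution and Riesz potentials.** Donoho [7] and Morgenshtern and Candès [8] bound the number of sources in a small region, as we do. For their band-limited kernels, the noise amplification of full recovery is exponential in that number. We recover local counts through a singular kernel, and the loss is polynomial. Aleksandrov [9] studies the density of spans of Riesz kernels in $L^p$ for $p<1$. Beliaev and Havin [10] and Izyurov [11] construct functions on the line that vanish together with a Riesz potential on a set of positive length. So for related kernels, uniqueness from measurable sets can fail.

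**Methods.** Choosing a linear estimator by convex duality follows Donoho [12]. The testing arguments are standard [13], as are Whitney decompositions and the Marcinkiewicz integral [14]. The selection of an extremal disc and a gap in scales is in the spirit of concentration compactness.

## III. Fundamentals

Let $B(x,r)$ be an open disc, and let $\tau B$ be the concentric dilation of a disc $B$. A *test function* for a disc $B$ of radius $r$ is a $C^2$ function $\phi$ supported in $\frac12B$ with $\|\nabla^j\phi\|_\infty\le r^{-j}$ for $j=0,1,2$. For a signed measure $\sigma$ and a positive measure $\omega$, put

$$\|\sigma\|_B=\sup_\phi|\sigma(\phi)|,\qquad \omega^*(B)=\sup_{\tau\ge1}\tau^{-3}\omega(\tau B),$$

where $\phi$ ranges over test functions for $B$. Directly from the definition,

$$B\subset B'\ \Rightarrow\ \omega^*(B)\le\omega^*(B'),\qquad \omega^*(\tau B)\le\tau^3\omega^*(B)\quad(\tau\ge1).\tag{1}$$

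We use Whitney's decomposition in the following form [14, Ch. VI]. A bounded open set $O$ is a union of squares with disjoint interiors, centers $x_i$ and sides $a_i$, such that $\frac32a_i\le\mathrm{dist}(x_i,O^c)\le7a_i$. There is a smooth partition of unity $\varphi_i$ on $O$, with $\varphi_i$ supported in $B(x_i,a_i)$ and $|\nabla^j\varphi_i|\le Ca_i^{-j}$ for $j\le2$.

We also use Nazarov's inequality [15]. If $p(t)=\sum_{i=1}^\nu c_ie^{\lambda_it}$ with real $\lambda_i$, and $E$ is a subset of positive length of an interval $I$, then

$$\sup_I|p|\le e^{|I|\max|\lambda_i|}\,(C|I|/|E|)^{\nu-1}\sup_E|p|.$$

*Lemma 3.1:* Let $P(s)=\sum_{i=1}^\nu c_is^{\lambda_i}$, where the real exponents satisfy $|\lambda_i|\le\nu$ and differ pairwise by at least $1$. Then $|P|\ge C_0^{-\nu}\max|c_i|$ on a subset of $[1,2]$ of length at least $1/2$, where $C_0$ is absolute.

*Proof:* Put $p(t)=P(e^t)$ and $I=[0,\ln2]$. For any $E\subset[1,2]$ of length at least $1/2$, Nazarov's inequality gives $\sup_I|p|\le C^\nu\sup_E|P|$.

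Let $\mathsf S$ be the shift by $\delta=(\ln2)/\nu$. Applying $\prod_{j\ne i}(\mathsf S-e^{\lambda_j\delta})$ to $p$ at $0$ gives

$$|c_i|\prod_{j\ne i}|e^{\lambda_i\delta}-e^{\lambda_j\delta}|\le3^\nu\sup_I|p|.$$

The product is at least $(\delta/4)^{\nu-1}(\nu-1)!\ge C^{-\nu}$. Hence $\sup_E|P|\ge C^{-\nu}\max|c_i|$ for every such $E$, which implies the claim. ■

## IV. Problem Formulation

### A. The Blind Counting Problem

Fix $\alpha\ge2$, and let $\beta=2\alpha$ and $\Omega=[0,1]^2$. There are $n\le k$ targets at unknown points $z_1,\dots,z_n\in\Omega$, which may coincide. The bound $k$ is known. The $M$ sensor positions $X_i$ are known, independent and uniform in $\Omega$. Sensor $i$ reads

$$y_i=\sum_{j=1}^nG_{ij}|X_i-z_j|^{-\alpha},$$

where the $G_{ij}$ are unknown independent $\mathcal{CN}(0,1)$ variables. Each target has its own fading, which agrees with [1] when no grid holds two targets. Unlike [1], we do not limit the number of sensors in a grid.

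Given $X_i$, the reading is $\mathcal{CN}(0,U(X_i))$, where

$$K(x)=|x|^{-\beta},\qquad U(x)=\sum_jK(x-z_j).$$

An estimator *counts with error less than $\Delta$* if, for every configuration, $|\hat n-n|<\Delta$ with probability at least $3/4$. We take $\hat n$ and $\Delta$ to be integers, so $\Delta=1$ means exact counting.

Let $d(x)$ be the distance from $x$ to the nearest target. Outside Section VI, the constants $c,C>0$ may depend on $\alpha$.

### B. Can Targets Hide One Another?

*Lemma 4.1:* For large $k$ there are at most $k/2$ decoy targets, with field $U_0$, and a square $Q_0\subset\Omega$, such that $\kappa(x)=\sup_{z\in Q_0}K(x-z)/U_0(x)$ satisfies

$$\int_\Omega\min(1,\Delta\kappa)^p\,dx\le C(\Delta k^{-\alpha})^p\qquad(\Delta\ge1,\ p=1,2).\tag{2}$$

If $\Omega$ is divided into $N\ge k^{5\alpha}$ square grids, the decoys can occupy distinct grid centers and leave at least $\sqrt N$ centers in $Q_0$ free.

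*Proof:* Let $g=\lfloor c\sqrt k\rfloor$ and $l_0=\lfloor\beta\log_2g\rfloor$. For $0\le l\le l_0$, put $g_l=\lfloor g2^{-l/(2\beta)}\rfloor\ge1$. Divide $[0,2^{-l}]^2$ into $g_l^2$ equal squares, and place one decoy anywhere in each. This uses at most $g^2\sum_l2^{-l/\beta}\le k/2$ decoys when $c$ is small.

Let $Q_0=[0,2^{-l_0-2}]^2$. A point of $[0,2^{-l}]^2\setminus[0,2^{-l-1}]^2$ is within $\sqrt2\,2^{-l}/g_l$ of a decoy, and at least $2^{-l-2}$ away from $Q_0$. So on this region, whose area is at most $4^{-l}$,

$$\kappa\le(4\sqrt2/g_l)^\beta\le Ck^{-\alpha}2^{l/2}.$$

The rest of $\Omega$ has area at most $g^{-2\beta}\le Ck^{-2\alpha}$. Summing over $l$ gives (2).

Each of the small squares has area at least $ck^{-2\alpha-1}$, and so contains more than $k$ grid centers. The square $Q_0$ contains at least $cNk^{-2\alpha}\ge\sqrt N+k$ centers. ■

*Theorem 4.2:* For $1\le\Delta\le k/4$, counting with error less than $\Delta$ requires $M\ge ck^{2\alpha}/\Delta^2$. This remains true when the targets occupy distinct centers of $N\ge k^{5\alpha}$ grids.

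*Proof:* For bounded $k$ the claim is trivial. The Hellinger affinity of $\mathcal{CN}(0,V)$ and $\mathcal{CN}(0,V')$, with $V\le V'$, is

$$\frac{2\sqrt{VV'}}{V+V'}\ge1-\min(1,V'/V-1)^2.$$

Affinities multiply over independent sensors. So the laws of the data under two variance fields $V\le V'$ have total variation distance satisfying

$$\mathrm{TV}^2\le2M\int_\Omega\min(1,V'/V-1)^2dx.\tag{3}$$

Compare the decoys alone with the decoys plus $2\Delta$ targets in $Q_0$. By (2) and (3), $\mathrm{TV}^2\le CM\Delta^2k^{-2\alpha}$. A successful estimator distinguishes the two cases, which forces $\mathrm{TV}\ge1/2$. ■

### C. Does a Channel Estimate Help?

In this subsection the targets occupy distinct centers of $N$ grids, and $j$ indexes grids. Fix $\gamma\in(0,1)$ and write

$$G_{ij}=\sqrt\gamma\,\hat G_{ij}+\sqrt{1-\gamma}\,\tilde G_{ij},$$

with independent $\mathcal{CN}(0,1)$ variables on the right. The decoder knows every $\hat G_{ij}$. Constants may also depend on $\gamma$.

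*Theorem 4.3:* Let $\alpha\ge2$, let $k$ be large, and let $k^{5\alpha}\le N\le\exp(k^\alpha)$. The least number of sensors for exact counting is $\Theta(k^\alpha\log N)$. The same order suffices to identify all occupied grids.

*Proof:* For sufficiency, remove discs of radius $1/(4\sqrt k)$ around the targets. They have total area below $1/4$, and the integral of $U$ over the rest of $\Omega$ is at most $Ck^\alpha$. Hence $U\le Ck^\alpha$ on half of $\Omega$.

Consider $F_j=\sum_i\mathrm{Re}\,\hat G_{ij}\cdot\mathrm{sgn}(\mathrm{Re}\,y_i)$. Its terms are independent and sub-Gaussian, and they have mean zero if grid $j$ is empty. If grid $j$ holds a target at $z$, each term has mean

$$\mathbb E\sqrt{\gamma K(X-z)/(\pi U(X))}\ge ck^{-\alpha/2}.$$

Thresholding every $F_j$ at $cMk^{-\alpha/2}/2$ therefore makes an error with probability at most $2N\exp(-c'Mk^{-\alpha})$.

For necessity, let $P_0$ be the law of the data under the decoys of Lemma 4.1. Let $P_j$ be the law with one extra target at a free center $j$ of $Q_0$. Subtract the known part of the decoy signal from $y$. Given $X$, the reading $y_i$ then has variance $V_i=(1-\gamma)U_0(X_i)$ under $P_0$, and is independent of $\hat G$. Under $P_j$ it has variance $V_i+K_{ij}$, where $K_{ij}$ is the energy received from the extra target. Its squared correlation with $\hat G_{ij}$ is

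$$b_{ij}^2=\frac{\gamma K_{ij}}{V_i+K_{ij}}\le\min(\gamma,C\kappa(X_i)).$$

Define $P_j'$ by drawing $(X,y)$ from $P_0$, and then drawing $\hat G$ from its conditional law under $P_j$. By (2) and (3), $\mathrm{TV}(P_j,P_j')^2\le CMk^{-2\alpha}$.

Under $P_0$, the ratios $\mathcal L_j=dP_j'/dP_0$ are conditionally independent given $(X,y)$ and have conditional mean $1$. The second moment of the likelihood ratio of $\mathcal N(bt,1-b^2)$ to $\mathcal N(0,1)$ is

$$(1-b^4)^{-1/2}\exp\bigl(b^2t^2/(1+b^2)\bigr).$$

Its average over a centered Gaussian $t$ of variance at most $1$ is at most $(1-b^2)^{-1}$. Each sensor supplies two real coordinates, so (2) gives

$$\mathbb E\mathcal L_j^2\le\bigl(\mathbb E(1-b_{1j}^2)^{-2}\bigr)^M\le\exp(CMk^{-\alpha}).$$

The uniform mixture of the $P_j'$ thus has $\chi^2$ divergence at most $N^{-1/2}\exp(CMk^{-\alpha})$ from $P_0$. Suppose that $M\le ck^\alpha\log N$ with $c$ small, so that also $M\le ck^{2\alpha}$. Then the mixture of the $P_j$ is at total variation distance less than $1/2$ from $P_0$, and exact counting is impossible. ■

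## V. Weighted Energy Counting

We return to the blind problem. If all readings vanish we report no targets, so assume $n\ge1$. Suppose that

$$\text{every disc of radius }R\le1\text{ contains at most }T\text{ targets}.\tag{4}$$

This always holds with $R=1$ and $T=k$. By increasing $T$, we may assume that it exceeds a large constant depending on $\alpha$. Put

$$\rho=RT^{-3\bar\alpha/4},\qquad h=\sqrt T\rho.$$

### A. The Algorithm

The algorithm estimates $\sum_j\phi(z_j)$ for a given function $\phi$. Half of the sensors find a small region that contains all targets, without resolving them. The other half form a weighted average of energies, with weights chosen so that a target at any point $z$ of that region contributes almost exactly $\phi(z)$.

Tile the plane by closed squares $\Gamma$ of side $R$. For a function $g$ on a compact set $\mathcal H$, let $\|g\|_{\mathcal H}=\sum_\Gamma\max_{\Gamma\cap\mathcal H}|g|$.

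**Algorithm 1** WEC$(T,R,\phi)$

1. Divide $\Omega$ into equal closed squares with side in $[\rho/2,\rho]$. On each square, let $\hat U$ be the median of $|y_i|^2$ over the sensors of the first half that lie in it.
2. Let $\mathcal H$ be the union of the *hot* squares, where $\hat U\ge(2\rho)^{-\beta}$. Let $\mathcal K$ be the union of the *cold* squares, where $\hat U\le(8\rho)^{-\beta}$.
3. Among functions $f$ supported in $\mathcal K$, minimize $\int f^2\hat U^2$ subject to $\|K*f-\phi\|_{\mathcal H}\le1/(8T)$.
4. Return the average of $f(X_i)|y_i|^2$ over the second half.

### B. Can Decoys Cancel a Hidden Target?

The analysis rests on the following lemma, proved in Section VI. It is stated in rescaled coordinates, with $U$ and $d$ defined from the targets as before.

*Lemma 5.1:* There are absolute constants $L$ and $\Lambda_0$ with the following property. Let $\alpha\ge2$ and $\Lambda\ge\max(\Lambda_0,\alpha+3/4)$. Let finitely many targets lie in an axis-parallel square $\Omega'$ of side at least $L$, and put $B_0=B(0,L)$. Let $0<w\le8$ and $0<h'\le\sqrt w/100$. Let $\omega\ge w\sum_j\delta_{z_j}$ be a measure with $\omega^*(B_0)=1$. Let $\sigma$ be a finite signed measure on $\{x\in\Omega':d(x)\le h'\}$ such that

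$$\|\sigma\|_B\le r^{-3/2}\omega^*(B)^\Lambda\quad\text{for every disc }B\text{ of radius }r\in[h',L],\tag{5}$$

and $\|\sigma\|_{B_0}\ge\frac12L^{-3/2}$. Then there is a subset of $\Omega'\cap B_0$ of area at least $c$ on which

$$d\ge2h',\qquad U\le Cw^{-\alpha},\qquad|K*\sigma|\ge c.$$

Here $c$ and $C$ depend only on $\alpha$ and $\Lambda$.

We now fix $\alpha_0=\max(\Lambda_0,56)$ and $\Lambda=\bar\alpha+3/4$. Let $\mathcal G=\{x\in\Omega:d(x)\ge2h\}$.

*Theorem 5.2:* Assume (4), with $T$ large. Let $\sigma$ be a signed measure on $\{x\in\Omega:d(x)\le h\}$ whose total variation on every disc of radius $R$ is at most $1$. Then for every disc $B$ of radius $R$,

$$\|\sigma\|_B\le\frac{CT^{\bar\alpha}}R\Bigl\|\frac{K*\sigma}U\Bigr\|_{L^2(\mathcal G)}+CT^{-4}.$$

*Proof:* Put $u=K*\sigma$ and take any $\varepsilon>\|u/U\|_{L^2(\mathcal G)}$. Define

$$\omega=\frac1T\sum_j\delta_{z_j}+\frac{dx}{R^2}+\frac{u^2}{\varepsilon^2U^2}\mathbf 1_{\mathcal G}\,dx.$$

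By (4), $\omega^*(B)\le C$ for all discs of radius at most $R$. Let $\lambda$ be the supremum of $r^{3/2}\|\sigma\|_B/\omega^*(B)^\Lambda$ over discs of radius $r\in[h,R]$. It is finite, and we may assume it is positive. Every disc of radius $R$ has $\|\sigma\|_B\le C\lambda R^{-3/2}$, so it suffices to bound $\lambda$.

Choose a disc $B_0$, of radius $t$, whose ratio is at least $\lambda/2$. Put $W=\omega^*(B_0)$. Since $\|\sigma\|_{B_0}>0$, the disc $2B_0$ contains a target. Therefore

$$W\ge1/(8T),\qquad W\ge t^2/R^2.\tag{6}$$

If $t\le Th$, then $\|\sigma\|_{B_0}\le1$ and (6) give

$$\lambda R^{-3/2}\le2(Th/R)^{3/2}(8T)^\Lambda\le CT^{3-\bar\alpha/8}\le CT^{-4}.$$

Suppose that $t>Th$. Move the center of $B_0$ to the origin and multiply lengths by $L/t$. Divide $\omega$ by $W$, and divide $\sigma$ by $\lambda W^\Lambda(t/L)^{-3/2}$. We then have $w=1/(TW)\in[c/T,8]$ and $h'=hL/t<L/T$. Hence $h'\le\sqrt w/100$ for large $T$, and Lemma 5.1 applies.

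In the original coordinates, the lemma gives a subset of $\mathcal G\cap B_0$ of area at least $ct^2$ on which

$$|u|\ge c\lambda W^\Lambda t^{-\beta-3/2},\qquad U\le C(TW)^\alpha t^{-\beta}.$$

The third term of $\omega$ now shows that

$$W\ge\omega(B_0)\ge c\,\varepsilon^{-2}\lambda^2W^{2\Lambda-2\alpha}T^{-2\alpha}t^{-1}.$$

Rearranging and using both parts of (6),

$$\lambda^2\le C\varepsilon^2T^{2\alpha}\cdot tW^{-1/2}\cdot W^{-2(\bar\alpha-\alpha)}\le C\varepsilon^2T^{2\bar\alpha}R.$$

Thus $\lambda R^{-3/2}\le C\varepsilon T^{\bar\alpha}/R$. Let $\varepsilon$ decrease to the norm. ■

### C. Performance Analysis

*Lemma 5.3:* Assume (4), with $T$ large, and let $M\ge C\rho^{-2}\log(1/\rho)$. With probability at least $0.99$ over the first half of the sensors, the following statements hold.

(a) All targets lie in $\mathcal H$, and $d<h$ on $\mathcal H$.

(b) Let $\phi$ be any sum of $I\le T^2$ test functions for discs of radius $R$. Then Step 3 is feasible. For a fresh sensor, $f(X)|y|^2$ has mean within $1/8$ of $\sum_j\phi(z_j)$ and variance at most $CI^2T^{2\bar\alpha}R^{-2}$. For fixed $\alpha$, such an $f$ can be computed in time polynomial in $T/R$.

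*Proof:* The ratios $|y_i|^2/U(X_i)$ are independent standard exponentials, with median $\ln2$. By Chernoff bounds, with probability $0.99$ every square contains sensors and their median ratio lies in $[1/2,1]$. Then $\frac12\inf U\le\hat U\le\sup U$ on each square.

The function $D=U^{-1/\beta}$ satisfies $D\le d$. It is $1$-Lipschitz, because $|\nabla D|\le\sum_j(D/|x-z_j|)^{\beta+1}\le1$. It follows that:

- every square containing a target is hot, and $D<4\rho$ on $\mathcal H$;
- every square containing a point with $D\ge10\rho$ is cold, and $D>5\rho$ on $\mathcal K$.

In particular, $\mathrm{dist}(\mathcal H,\mathcal K)\ge\rho$, and $cU\le\hat U\le CU$ on $\mathcal K$.

Summing (4) over dyadic annuli gives $U\le CT\min(d,R)^{-\beta}$. So $d\ge h$ implies $D\ge cT^{-1/4}h\ge10\rho$. This proves (a), and shows that $\mathcal G\subset\mathcal K$.

For (b), consider the convex set of functions $K*f$ on $\mathcal H$ with $f$ supported in $\mathcal K$ and $\|fU\|_2\le A$. By the Hahn–Banach theorem, its distance from $\phi$ in the norm $\|\cdot\|_{\mathcal H}$ is

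$$\sup_\sigma\Bigl(\sigma(\phi)-A\,\|(K*\sigma)/U\|_{L^2(\mathcal K)}\Bigr),$$

where $\sigma$ ranges over measures on $\mathcal H$ in the dual unit ball. Such a measure has total variation at most $C$ on any disc of radius $R$, as one sees by testing against functions supported in the doubled disc. Take $A=CIT^{\bar\alpha}/R$. By Theorem 5.2, the distance is at most $CIT^{-4}<1/(16T)$.

The program is therefore feasible, with value at most $CA^2$. The mean of $f(X)|y|^2$ is $\sum_j(K*f)(z_j)$. Each tile holds at most $T$ targets, so the bias is at most $1/8$. The second moment is $2\int f^2U^2\le CA^2$.

For the running time, note that $K$ has gradient at most $C\rho^{-\beta-1}$ between $\mathcal H$ and $\mathcal K$. Also $\|f\|_1\le CA$, because $U\ge2^{-\alpha}$. Averaging $f$ over a finer mesh does not increase the objective. For a mesh polynomially fine in $T/R$, this averaging and the discretization of $\mathcal H$ use only a fraction of the slack between $1/(16T)$ and $1/(8T)$. What remains is a convex quadratic program of polynomial size, to be solved to inverse-polynomial accuracy. ■

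*Theorem 5.4:* For every $\alpha\ge2$ and $1\le\Delta\le k/4$, WEC counts with error less than $\Delta$ in polynomial time from $Ck^{2\bar\alpha}/\Delta^2$ sensors. For $\alpha\ge\alpha_0$, the least possible number of sensors is therefore $\Theta(k^{2\alpha}/\Delta^2)$.

*Proof:* Take $R=1$ and $T=\max(k,C)$. A sum $\phi$ of a bounded number of test functions can be made equal to $1$ on $\Omega$. Lemma 5.3 needs $CT^{3\bar\alpha/2}\log T\le Ck^{2\bar\alpha-2}$ sensors, which are available. By Chebyshev's inequality, the output is within $1/8+\Delta/4<\Delta/2$ of $n$ with probability at least $0.9$. Round it to the nearest integer. The matching lower bound is Theorem 4.2. ■

*Theorem 5.5:* Let $\alpha\ge2$, and assume (4) with known $R$ and $T\ge2$. From $CR^{-2}T^{2\bar\alpha+4}\log(T/R)$ sensors one can compute in polynomial time, with probability at least $0.9$, exactly $n$ points that can be matched to the targets at distances at most $R$.

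In particular, for $n\le k$ independent uniform targets and $k\ge2$, $Ck(\log k)^{2\bar\alpha+5}$ sensors count exactly and locate every target within $k^{-1/2}$, with probability at least $3/4$.

*Proof:* Take $T$ large, and run Steps 1 and 2 with $R'=R/(10T)$ in place of $R$. Then $h$ is much smaller than $R'$. Link two hot squares if their distance is at most $2R'$, and call the connected components *groups*.

By Lemma 5.3(a), the targets of a group are connected by steps of length at most $3R'$. A connected set of $T+1$ targets would lie in a disc of radius $R$. So a group has at most $T$ targets and diameter at most $R$. It is covered by $T$ discs of radius $h$.

Take a smooth partition of unity subordinate to a lattice of discs of radius $R'/2$, and sum the members whose supports meet the group. The result $\phi$ equals $1$ on this group and $0$ on the other groups. It is a sum of $CT$ test functions for discs of radius $R'$.

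Lemma 5.3(b) gives bias at most $1/8$ and single-sensor variance at most $CT^{2\bar\alpha+4}R^{-2}$. In Step 4, take the median of $C\log(T/R)$ block averages. With probability $0.99$, rounding then gives the exact count of each of the at most $CT/R^2$ groups. Output one point of each group, with that multiplicity.

For uniform targets, a Chernoff bound shows that (4) holds with probability $0.99$ for $R=k^{-1/2}$ and $T=C\log k$. ■

## VI. Proof of Lemma 5.1

We isolate a small cluster that carries a definite charge or dipole moment. On a ring around it, the field is a short sum of powers of the radius, plus a small contribution from charges in the ring. Lemma 3.1 then shows that the field cannot be small.

Four absolute constants are chosen in this order: $H$ large, $\eta$ small, $L$ large, and $\Lambda_0$ large. In Steps 1–5, $C$ is independent of all four and of $\alpha$ and $\Lambda$. The constants $C_*$ and $c_*$ may depend on $H,\eta,L$, but not on $\alpha$ or $\Lambda$. Since $\beta+3/2\le2\Lambda$, factors such as $\beta^2C^\beta$ are absorbed into $C^\Lambda$. Write $u=K*\sigma$.

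**Step 1: Few pieces are heavy.** Take a smooth partition of unity $\psi_q=\psi(\cdot-q)$, $q\in\mathbb Z^2$, with $\psi_q$ supported in $B(q,1)$. Put $\sigma_q=\psi_q\sigma$ and $W_q=\omega^*(B(q,2))$. By (5) and (1),

$$|\sigma_q(g)|\le CW_q^\Lambda\|g\|_{C^2(B(q,1))},\qquad W_q\le\max\Bigl(1,\frac{|q|+2}L\Bigr)^3.\tag{7}$$

Call a point $q$ with $|q|\le3L/4$ *heavy* if $W_q>\eta$, and *light* otherwise.

A heavy point has $\omega(B(q,2\tau))>\eta\tau^3$ for some $\tau\ge1$. If $2\tau\ge L/4$, this disc lies in $B(0,8\tau)$ and has mass at most $(8\tau/L)^3$. That is impossible once $L\ge8\eta^{-1/3}$. So the disc lies in $B_0$, has mass at most $1$, and has $\tau<\eta^{-1/3}$.

These discs overlap at most $C\eta^{-2/3}$ times, and each has mass above $\eta$. Hence there are at most $J=\lceil C\eta^{-5/3}\rceil$ heavy points. This bound does not depend on $L$.

**Step 2: A gap in scales.** Consider the radii $r=H^{3i}$ for $1\le i\le J^2+\lceil J/\eta\rceil+1$, and take $L\ge16Hr$ for all of them. One of these radii has both of the following properties:

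- no two heavy points have their distance in $[r/H,Hr]$;
- for every heavy $z$, the annulus $A_z=\{x:r/4\le|x-z|\le4r\}$ has $\omega(A_z)\le\eta$.

Indeed, the first condition excludes at most $J^2$ radii. For fixed $z$ the annuli are disjoint subsets of $B_0$, so the second excludes at most $J/\eta$.

Fix such an $r$. Being at distance less than $r/H$ is then an equivalence relation on heavy points. Call its classes *clusters*.

**Step 3: Some cluster has a definite moment.** Choose a test function $\phi$ for $B_0$ with $|\sigma(\phi)|\ge L^{-3/2}/4$. Only pieces with $|q|\le L/2+1$ contribute to $\sigma(\phi)$. The light ones contribute at most $CL^2\eta^\Lambda$, which is at most $L^{-3/2}/16$ for large $\Lambda_0$.

In each cluster that contains a point $q$ with $\sigma_q(\phi)\ne0$, choose one such point $z$. On the pieces of that cluster, replace $\phi$ by its first-order Taylor polynomial at $z$. Since $\|\nabla^2\phi\|_\infty\le L^{-2}$, (7) bounds the total error by $CJr^2L^{-2}$. This is at most $L^{-3/2}/16$ for large $L$.

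Thus some cluster $\mathcal C$, with its chosen point $z$, has

$$|\mu|+|p|\ge\frac{L^{-3/2}}{8J},\qquad\mu=\sum_{q\in\mathcal C}\sigma_q(1),\quad p=\sum_{q\in\mathcal C}\int(\zeta-z)\,d\sigma_q(\zeta).\tag{8}$$

The point $z$ satisfies $|z|\le L/2+1$ and lies within distance $1$ of $\Omega'$.

Take the quadrant of unit vectors that point, in each coordinate, from $z$ toward the center of $\Omega'$. Keep its middle third, and discard the vectors $e$ with $|p\cdot e|<|p|/10$. The remaining set $\Theta$ has angular measure at least $1/4$. The sector

$$S=\{z+rse:1\le s\le2,\ e\in\Theta\}$$

lies in $\Omega'\cap B_0$.

Split $u=u_{\rm in}+u_{\rm mid}+u_{\rm out}$. Here $u_{\rm in}$ comes from the pieces in $\mathcal C$, and $u_{\rm out}$ from those with $|q-z|>Hr$. The remaining pieces give $u_{\rm mid}$, and by Step 2 they are all light.

**Step 4: The inner and outer fields.** Identify the plane with $\mathbb C$, and let $m=\lceil4\Lambda\rceil$. In the series for $(1-\xi)^{-\alpha}(1-\xi')^{-\alpha}$, the coefficients of total degree $l$ are positive and sum to at most $2^{\beta+l}$. For $|\xi|,|\xi'|\le\theta\le1/4$, the terms of degree above $m$ therefore total at most $2^\beta(2\theta)^m$.

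Let $x=z+rse\in S$ and $\zeta=z+v$. For inner and outer pieces respectively, expand

$$K(x-\zeta)=(rs)^{-\beta}\Bigl|1-\frac v{rse}\Bigr|^{-\beta},\qquad K(x-\zeta)=|v|^{-\beta}\Bigl|1-\frac{rse}v\Bigr|^{-\beta}$$

to degree $m$. To bound the remainders in $C^2(B(q,1))$, treat $v$ and $\bar v$ as independent complex variables, and apply Cauchy's estimates on polydiscs of radius $1$. We may take $\theta=2/H$ for inner pieces and $\theta=4r/|q-z|$ for outer pieces.

Inner pieces have $W_q\le1$, so their remainders total at most $CJ2^\beta(4/H)^mr^{-\beta}$. For an outer piece put $b_q=|q-z|/(Hr)>1$. Then (7) gives $W_q\le b_q^3$, because $Hr\le L/16$. The outer remainders total at most

$$C2^\beta r^{-\beta}(8/H)^m\sum_qb_q^{3\Lambda-m}\le C_*2^\beta(8/H)^mr^{-\beta},$$

since $m\ge3\Lambda+3$. Consequently,

$$\bigl|r^\beta(u_{\rm in}+u_{\rm out})(z+rse)-P_e(s)\bigr|\le C_*(C/H)^\Lambda,\tag{9}$$

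where

$$P_e(s)=\sum_{l=0}^mc_l(e)s^{-\beta-l}+\sum_{l=0}^mc_l'(e)s^l.$$

The first two coefficients are $c_0=\mu$ and $c_1=\beta\,p\cdot e/r$. By (8), one of them has modulus at least $c_*$ for every $e\in\Theta$.

**Step 5: The middle field.** Middle pieces with $|q-z|\notin[0.6r,2.5r]$ are at distance at least $r/3$ from $S$. They are light, so by (7) they contribute at most $C_*(C\eta)^\Lambda r^{-\beta}$.

The other middle pieces sum to $\chi\sigma$, where $\chi$ is the sum of their $\psi_q$ and $\|\chi\|_{C^2}\le C$. Write $A=A_z$ and define

$$O=\{x:\omega(A\cap B(x,t))>\sqrt\eta\,t^2/r^2\text{ for some }t>0\}.$$

This set is bounded and open. Since $\omega(A)\le\eta$, the Hardy–Littlewood maximal inequality gives $|O|\le C\sqrt\eta\,r^2$.

A target in $A$ has mass at least $w$, so $O$ contains the disc of radius $\sqrt w$ around it. Every point in the support of $\chi\sigma$ is within $h'$ of such a target. It is therefore at distance at least $99h'$ from $O^c$.

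Take a Whitney decomposition of $O$, and keep the squares for which $B(x_i,a_i)$ meets the support of $\chi\sigma$. They satisfy

$$h'\le a_i\le|O|^{1/2}\le C\eta^{1/4}r\le r/100,\qquad B(x_i,r/4)\subset A.$$

Put $B_i=B(x_i,2a_i)$. If $2\tau a_i\le r/4$, then $\tau B_i$ lies in $A$ and in a disc of radius $10\tau a_i$ centered outside $O$. In that case $\omega(\tau B_i)\le100\sqrt\eta\,\tau^2(a_i/r)^2$. For larger $\tau$, we have $\omega(\tau B_i)\le(8\tau a_i/r)^3$, because $\omega^*(B(x_i,r/4))\le1$. Together these give

$$\omega^*(B_i)\le C\eta^{1/4}(a_i/r)^2.$$

For $x\notin O$, the function $\chi\varphi_iK(x-\cdot)$ is a test function for $B_i$ multiplied by at most $C_*C^\Lambda|x-x_i|^{-\beta}$. By (5) and $2\Lambda\ge\beta+3/2$,

$$|K*(\chi\varphi_i\sigma)(x)|\le C_*(C\eta^{1/4})^\Lambda\frac{(a_i/r)^{2\Lambda}}{a_i^{3/2}|x-x_i|^\beta}\le C_*(C\eta^{1/4})^\Lambda r^{-\beta}\Bigl(\frac{a_i}{|x-x_i|}\Bigr)^\beta.$$

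Since $\beta\ge4$, the Marcinkiewicz sum obeys

$$\int_{O^c}\sum_i\Bigl(\frac{a_i}{|x-x_i|}\Bigr)^\beta dx\le\pi\sum_ia_i^2\le\pi|O|.$$

The sum is thus at most $1$ outside a set $F\supset O$ of area at most $C\sqrt\eta\,r^2$. We conclude that

$$r^\beta|u_{\rm mid}|\le C_*(C\eta^{1/4})^\Lambda\quad\text{on }S\setminus F.\tag{10}$$

**Step 6: Conclusion.** For small $\eta$, the directions $e\in\Theta$ for which $F$ occupies at most a quarter of the interval $1\le s\le2$ have measure at least $1/8$.

The sum $P_e$ has $2m+2\le9\Lambda$ terms and meets the hypotheses of Lemma 3.1. Hence $|P_e(s)|\ge c_*C_1^{-\Lambda}$ on at least half of $[1,2]$, where $C_1=C_0^9$.

Choose $H$ and $\eta$ so that the quantities $C/H$ in (9) and $C\eta^{1/4}$ in (10) are at most $1/(2C_1)$. Fix $L$ as required above. Then choose $\Lambda_0$ so large that $2C_*2^{-\Lambda_0}\le c_*/2$. We obtain a set $E\subset S\setminus F$, of area at least $r^2/32$, on which

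$$|u|\ge\tfrac12c_*C_1^{-\Lambda}r^{-\beta}.$$

It remains to bound $d$ and $U$ at $x\in E$. Since $x\notin O$, targets in $A$ are at distance at least $\sqrt w$ from $x$. All other targets are at distance at least $3r/4$. So $d(x)\ge\sqrt w\ge2h'$.

Moreover, $\omega(B(x,t))\le t^2$ for $t\le r/2$, and $\omega(B(x,t))\le(1+t/L)^3$ for all $t$. Summing over dyadic annuli, with $C$ now allowed to depend on $\alpha$,

$$U(x)\le\frac1w\int_{|\zeta-x|\ge\sqrt w}K(x-\zeta)\,d\omega(\zeta)\le\frac Cw\,(w^{1-\alpha}+1)\le Cw^{-\alpha}.$$

This proves Lemma 5.1. ■

## VII. Conclusion

In the noiseless Rayleigh model with random sensors and $\alpha\ge2$, targets can be counted exactly with no knowledge of the fading and no minimum separation, from polynomially many sensors. For $\alpha\ge\alpha_0$, the optimal number is $\Theta(k^{2\alpha})$. For every $\alpha\ge2$, an imperfect channel estimate gives $\Theta(k^\alpha\log N)$ in the range of Theorem 4.3. The lower bounds come from deliberately placed decoys, and uniformly random targets need only $k\,\mathrm{polylog}\,k$ sensors.

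The constants in the blind algorithm are not practical, and we report no simulations. The main question left open is whether the blind exponent equals $2\alpha$ for $2\le\alpha<\alpha_0$.
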